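\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\swapnumbers
\numberwithin{equation}{section}
\newtheorem{theorem}[equation]{Theorem}
\newtheorem{lemma}[equation]{Lemma}
\newtheorem{corollary}[equation]{Corollary}
\newtheorem{proposition}[equation]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[equation]{Definition}
\newtheorem{openproblem}[equation]{Open Problem}

\newcommand{\T}{\mathsf{T}}
\newcommand{\size}{\mathsf{size}}
\newcommand{\ac}{\mathsf{ac}}
\newcommand{\dc}{\mathsf{dc}}
\newcommand{\an}{\mathsf{an}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Pf}{Pf}
\DeclareMathOperator{\diag}{diag}

\title{Homogeneous algebraic branching programs for the\\ characteristic polynomial require cubic size}
\author{Claude}
\date{Autonomous unpublished manuscript}

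\begin{document}
\maketitle

\begin{abstract}
We determine the size of the smallest homogeneous algebraic branching programs (ABPs) for the characteristic polynomial of an $n\times n$ matrix, over every nonzero commutative ring. Already a single coefficient can require cubic size: for $2\le d\le n$, every homogeneous ABP for the coefficient of degree $d$ has at least $\lfloor d/2\rfloor\binom{n-d+2}{2}$ vertices. For $d\le(1-\delta)n$ with fixed $\delta>0$, this matches the known upper bound $O(dn^2)$. For all coefficients together, the minimum is $n^3/3+O(n^2)$. Hence the cubic order of the Mahajan--Vinay construction from 1997 is optimal in this model, and so is the leading constant of Ikenmeyer's construction from 2025. The case of the determinant alone remains open.

The usual lower bound method, via the singular locus, stops at $O(n^2)$ for these polynomials. We use an arithmetic obstruction instead. On a large space of matrices over a rational function field, a coefficient of even degree has no nontrivial zero in any field extension of odd degree. A narrow odd layer in an ABP would produce such a zero.

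The same method shows that the factor $d$ lost in homogenizing an affine ABP is necessary up to a constant, for an explicit form of each even degree $d$ in $2^{O(d)}$ variables. We also show that over rings with nilpotent elements the ABP width of a quadratic form can be quadratic in its determinantal complexity, which answers a question of Ikenmeyer.
\end{abstract}

\medskip
\noindent{\footnotesize\textbf{Keywords:} characteristic polynomial, algebraic branching programs, lower bounds, anisotropic forms, Pfaffians, slice rank, homogenization}

\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}\label{sec:intro}

Let $X_n=(x_{i,j})$ be an $n\times n$ matrix of variables. The coefficient of $t^{n-d}$ in $\det(X_n+tI_n)$ is the sum of the principal $d\times d$ minors,
\begin{equation}\label{eq:chi}
\chi_{n,d}\ =\ \sum_{S\subseteq\{1,\dots,n\},\ |S|=d}\det\big([X_n]_{S,S}\big).
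\end{equation}
These polynomials range from the trace ($d=1$) to the determinant ($d=n$). Mahajan and Vinay \cite{MV97} compute all of them by an algebraic branching program with $O(n^3)$ vertices. Ikenmeyer \cite{Ike25} does so with $n^3/3+O(n^2)$ vertices, by a recursion for the gradients $\nabla\chi_{n,d}$. This paper proves matching lower bounds.

\paragraph{The model}
We use the model of \cite{Ike25}. Throughout, $R$ is a nonzero commutative ring, and a \emph{form} is a homogeneous polynomial. An \emph{ABP} over $R$ is a directed acyclic graph $G$ whose vertex set is partitioned into layers $V_0,\dots,V_d$, with a source in $V_0$. An edge either stays inside a layer and carries a label from $R$, or it leads from $V_k$ to $V_{k+1}$ and carries a linear form. The weight of a path is the product of its labels. A vertex $v\in V_k$ computes the form $f_v$ of degree $k$ given by the total weight of all paths from the source to $v$. We say that $G$ \emph{computes} $f$ if $f=f_v$ for some vertex $v$, so one ABP can compute several forms along the way.

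Let $w_k(G)=|V_k|$. The \emph{width} of $G$ is the maximum of $w_1(G),\dots,w_{d-1}(G)$, and the \emph{size} of $G$ is their sum. We write $w(f)$ and $\size(f)$ for the smallest width and the smallest size of an ABP computing $f$, and we use the same notation for sets of forms.

Thus \emph{ABP always means homogeneous ABP} in this paper. There is no further restriction: the linear forms may be dense, the vertices need not compute multilinear forms, and any cancellation is allowed. Programs with affine labels are discussed in \S\ref{sec:compare}.

\paragraph{Motivation: How far can the constructions be improved?}
For $2\le d\le n$, the ABP for $\chi_{n,d}$ in \cite[Thm.~6.1 and its proof]{Ike25} has
\begin{equation}\label{eq:upper}
w_k\ =\ \binom{n+1}{2}-\binom{k+1}{2}\qquad(1\le k<d).
\end{equation}
With one more vertex in each layer it computes all of $\chi_{n,1},\dots,\chi_{n,d}$. Its transition matrices are sparse, and on diagonal matrices $\chi_{n,d}$ has width at most $n$. This led to the question whether $w(\chi_{n,d})\in O(n)$ \cite[Open Problem~6.9]{Ike25}. For $d=2$ the rank of the quadratic form rules this out. The substantial question is whether a much smaller construction exists when the degree is large. To the best of our knowledge, no superquadratic lower bound on the number of vertices was known, even for all coefficients together.

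\paragraph{Motivation: The gradient and the singular locus}
Kumar's method \cite{Kum19}, in the form of \cite[Cor.~13]{GGIL22}, gives $\size(f)\ge(d-1)\lceil c/2\rceil$ for a complex form $f$ of degree $d$ whose gradient vanishes in codimension $c$. The bivariate Cayley--Hamilton theorem \cite[Thm.~5.1]{Ike25} says that
\[
(\nabla\chi_{n,d})^\T\ =\ \sum_{i=0}^{d-1}(-1)^i\,\chi_{n,d-1-i}\,X_n^i .
\]
So the gradient vanishes at every matrix $A$ with $A^{d-1}=0$. There is such a matrix with $b=\lceil n/(d-1)\rceil$ Jordan blocks, and its conjugacy class has codimension at most $bn$. Hence $c\le 2n^2/(d-1)$, and the method yields at most $n^2+n$, whatever the degree is. A cubic bound needs a different obstruction.

\paragraph{Main results: Tight bounds for the characteristic polynomial}
Our first main result concerns a single coefficient. For all $2\le d\le n$,
\begin{equation}\tag{Thm.~\ref{thm:single}}
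\size(\chi_{n,d})\ \ge\ \Big\lfloor\frac d2\Big\rfloor\binom{n-d+2}{2}.
\end{equation}
This is tight up to a constant factor for $d\le(1-\delta)n$ with fixed $\delta>0$. If $n$ is a power of two, we also prove the bound $\lfloor d/2\rfloor\, n(n-d+1)/4$. It is superquadratic as soon as both $d$ and $n-d$ tend to infinity.

The proof starts from the following identity. Let $d$ be even, let $Y$ be an alternating matrix, and let $s_1,\dots,s_n$ be new indeterminates. Then
\begin{equation}\label{eq:pf}
\chi_{n,d}\big(\diag(s_1,\dots,s_n)\,Y\big)\ =\ \sum_{|S|=d}\Big(\prod_{i\in S}s_i\Big)\Pf\big([Y]_{S,S}\big)^2 ,
\end{equation}
by \eqref{eq:chi} and Cayley's identity $\det=\Pf^2$. Over a field $F(s_1,\dots,s_n)$ and its extensions of odd degree, the right-hand side behaves like a real sum of squares: it vanishes only if every summand does. We exhibit a space of dimension $\binom{n-d+2}{2}$ in which this happens only at $Y=0$. On the other hand, the vertices in an odd layer of an ABP compute forms of odd degree. If there are too few of them, then B\'ezout's theorem gives a nonzero common zero in an extension of odd degree, and the output of the ABP vanishes there. So each odd layer is wide. Odd $d$ is reduced to even $d$ through one entry of the gradient.

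Our second main result gives the leading constant. If $2\le d\le n$ and an ABP $G$ computes $\chi_{n,d}$, then
\begin{equation}\tag{Thm.~\ref{thm:last}}
w_{d-1}(G)\ \ge\ \binom n2-\max\Big\{\binom{d-1}{2},\Big\lfloor\frac n2\Big\rfloor\Big\}.
\end{equation}
For the task of computing all coefficients, it follows that \emph{each layer} of Ikenmeyer's ABP is optimal up to an additive term $3n/2$, and that the optimal size is $n^3/3+O(n^2)$. Over fields, both theorems also hold for approximate computation (Proposition~\ref{pro:border}).

Our third result compares ABPs with two other models. Homogenizing an affine program for a form of degree $d$ increases its size by a factor of at most $d$. For each even $d$ we give a form in $2^{O(d)}$ variables for which a factor of $d/14$ is necessary (Theorem~\ref{thm:hom}). We also show that over general commutative rings the width is not bounded by the determinantal complexity times a function of the degree (Theorem~\ref{thm:ring}). This answers \cite[Open Problem~7.6]{Ike25} in the negative.

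We do not obtain a superquadratic bound for the determinant $\chi_{n,n}$ alone, and we do not obtain one for affine programs. See Open Problems~\ref{op:det} and~\ref{op:affine}.

\section{Corollaries}\label{sec:cor}

Here we combine Theorems~\ref{thm:single} and~\ref{thm:last} with the upper bound \eqref{eq:upper}. All statements hold over every nonzero commutative ring.

\begin{corollary}[One coefficient]\label{cor:single}
Fix $\delta>0$. For $2\le d\le(1-\delta)n$ we have $\size(\chi_{n,d})\in\Theta(dn^2)$. Moreover,
$\size(\chi_{n,\lfloor n/3\rfloor})\ge n^3/27-O(n^2)$.
\end{corollary}
\begin{proof}
Theorem~\ref{thm:single} and \eqref{eq:upper} give
\[
\frac d3\cdot\frac{\delta^2n^2}{2}\ \le\ \Big\lfloor\frac d2\Big\rfloor\binom{n-d+2}{2}\ \le\ \size(\chi_{n,d})\ \le\ (d-1)\binom{n+1}2 .
\]
For the last claim, insert $d=\lfloor n/3\rfloor$ into the second expression.
\end{proof}

If $d\to\infty$ and $d\in o(n)$, then the lower and the upper bound differ by a factor of $2+o(1)$.

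\begin{corollary}[All coefficients]\label{cor:all}
For $2\le d\le n$ we have
\[
\size\big(\{\chi_{n,1},\dots,\chi_{n,d}\}\big)\ =\ (d-1)\binom n2-\binom d3+O(dn).
\]
For $d=n$ this is $n^3/3+O(n^2)$.
\end{corollary}
\begin{proof}
Let $G$ compute these forms, and let $1\le k<d$. Theorem~\ref{thm:last}, applied to $\chi_{n,k+1}$, gives $w_k(G)\ge\binom n2-\binom k2-\frac n2$. Layer $k$ of Ikenmeyer's ABP has $\binom n2-\binom k2+(n-k+1)$ vertices, including the additional one. Now sum over $k$ and use $\sum_{k<d}\binom k2=\binom d3$.
\end{proof}

\begin{corollary}[Width]\label{cor:width}
For $2\le d\le n$ we have $w(\chi_{n,d})=n^2/2+O(n+d^2)$ and $w(\chi_{n,d})\ge n(n-d)/2$. In particular, $w(\chi_{n,d})\in O(n)$ is possible only if $n-d\in O(1)$.
\end{corollary}
\begin{proof}
The first claim is Theorem~\ref{thm:last} together with \eqref{eq:upper}. For the second claim, both $\binom n2-\binom{d-1}2=\frac12(n-d+1)(n+d-2)$ and $\binom n2-\frac n2=\frac12n(n-2)$ are at least $\frac12n(n-d)$.
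\end{proof}

Theorem~\ref{thm:single} also restricts the search for better determinant algorithms. An ABP of size $o(n^3)$ for the determinant, if there is one, cannot compute along the way a single $\chi_{m,d}$ with $d\in\Omega(n)$ and $m-d\in\Omega(n)$.

\section{Related work}\label{sec:rel}

\paragraph{Upper bounds}
Polynomial-size ABPs for $\chi_{n,d}$ over all commutative rings go back to \cite{Ber84,Tod92,Val92}, and cubic ones to \cite{MV97}. We refer to \cite[\S3]{Ike25} for the history. For general division-free circuits, Villard \cite{Vil26} recently reached $O(n^\omega)$ operations, where $\omega>2$ is any feasible exponent of matrix multiplication. By Corollary~\ref{cor:single}, ABPs cannot match this, although only their vertices are counted.

\paragraph{Lower bounds for branching programs}
For noncommuting variables, the optimal layer sizes are matrix ranks \cite{Nis91}. For commuting variables, Kumar \cite{Kum19} proved a quadratic bound for homogeneous ABPs computing a power sum, and \cite{CKSV22} extended it to layered affine programs. In 2026, quadratic lower bounds were obtained for the determinantal complexity of the power sum \cite{She26,KV26}, and a cubic one for the permanent \cite{Ope26}. These hold over $\mathbb C$ in a stronger model than ours, but they concern different polynomials.

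The work closest to our method is by Gesmundo, Ghosal, Ikenmeyer, and Lysikov \cite{GGIL22}. They bound layer $k$ by the \emph{$k$-restricted strength} of $f$, the least number of forms of degree $k$ that generate an ideal containing $f$. They relate this number to degrees of subvarieties of the hypersurface $f=0$, and they use divisibility of these degrees to improve on Kumar's bound for explicit forms. Theorem~\ref{thm:single} follows this strategy. What we add is a way to certify a parity obstruction of quadratic codimension for the characteristic polynomial, which applies to all odd $k$ at once. Intersection theory is also used in \cite{CZ26} to bound the strength of the determinant from below. That strength is at most $n$, by Laplace expansion.

\paragraph{Odd degree and spaces of matrices}
That few real forms of odd degree have a nontrivial common zero follows from the Borsuk--Ulam theorem. Algebraic proofs are due to Behrend \cite{Beh39} and Lang \cite{Lan53}, and the version for arbitrary fields is treated in \cite[Ch.~4]{Pfi95}. We combine it with Springer's theorem on quadratic forms \cite{Spr52}. The matrix spaces in \S\ref{sec:single} are alternating versions of the rank-metric codes of Roth \cite{Rot91} and of Delsarte and Gabidulin \cite{Del78,Gab85}.

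Theorem~\ref{thm:last} rests on a dimension bound for linear spaces on which $\chi_{n,d}$ vanishes. Gerstenhaber \cite{Ger58} treats spaces on which all coefficients vanish, and Atkinson \cite{Atk80} treats spaces on which $\chi_{n,d},\dots,\chi_{n,n}$ vanish. We can assume the vanishing of only one coefficient. The use of Borel's fixed point theorem for such problems is taken from \cite{DKK06}.

\section{Preliminaries}\label{sec:prelim}

Reducing all labels of an ABP modulo a maximal ideal of $R$ gives an ABP over a field with the same layers. So lower bounds for forms with integer coefficients only have to be proved over fields.

\begin{lemma}\label{lem:cut}
Let the ABP $G$ compute a nonzero form $f$ of degree $d$, and let $1\le k<d$.
\begin{enumerate}
\item[(a)] There are forms $h_u$ of degree $d-k$ with $f=\sum_{u\in V_k}f_u\,h_u$.
\item[(b)] Let $k\le d-2$, and let $\partial$ be a linear combination of first order partial derivatives with constant coefficients. Then $\partial f$ lies in an ideal generated by $w_k(G)+w_{k+1}(G)$ forms of degree $k$.
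\end{enumerate}
\end{lemma}
\begin{proof}
For (a), split each path at its last vertex in $V_k$. For (b), apply (a) to layer $k+1$ and differentiate:
\[
\partial f\ =\ \sum_{v\in V_{k+1}}\big((\partial f_v)\,h_v+f_v\,\partial h_v\big).
\]
By (a), each $f_v$ with $v\in V_{k+1}$ lies in the ideal generated by the $f_u$, $u\in V_k$. So these $f_u$ together with the $\partial f_v$ generate an ideal that contains $\partial f$.
\end{proof}

An \emph{odd extension} of a field $K$ is a field extension of finite odd degree, possibly $K$ itself. A zero of a system of forms is \emph{nontrivial} if it is not the zero vector. The next three lemmas are classical and hold in every characteristic. Their proofs are in \S\ref{sec:app}.

\begin{lemma}[Specialization]\label{lem:spec}
Suppose that some forms with coefficients in $K[[\tau]]$ have a nontrivial common zero in an odd extension of $K((\tau))$. Then their reductions modulo $\tau$ have a nontrivial common zero in an odd extension of $K$.
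\end{lemma}

\begin{lemma}[Forms of odd degree]\label{lem:bezout}
Let $k$ be odd and $r<m$. Any $r$ forms of degree $k$ in $K[y_1,\dots,y_m]$ have a nontrivial common zero in an odd extension of $K$.
\end{lemma}

\begin{lemma}[Generic sums of squares]\label{lem:springer}
Let $F$ be a field, and let $L$ be an odd extension of the rational function field $F(s_1,\dots,s_n)$. Put $s_S=\prod_{i\in S}s_i$. If $\sum_{S\subseteq\{1,\dots,n\}}s_S\,a_S^2=0$ with all $a_S\in L$, then all $a_S$ are zero.
\end{lemma}

For a subspace $U\subseteq K^N$ and an extension field $L$ of $K$, let $U_L\subseteq L^N$ be the $L$-span of $U$. A matrix $Y$ is \emph{alternating} if $Y^\T=-Y$ and its diagonal is zero.

\section{The odd layers}\label{sec:single}

\begin{theorem}\label{thm:single}
Let $2\le d\le n$, and let $G$ be an ABP over a nonzero commutative ring that computes $\chi_{n,d}$. Put $m=\binom{n-d+2}{2}$. For every odd $k$ with $1\le k<d$ we have
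\[
w_k(G)\ge m\quad\text{if $d$ is even},\qquad\qquad w_k(G)+w_{k+1}(G)\ge m\quad\text{if $d$ is odd}.
\]
Consequently $\size(\chi_{n,d})\ge\lfloor d/2\rfloor\,m$. If $n$ is a power of two, then the same statements also hold with $m=n(n-d+1)/4$.
\end{theorem}

We first describe the obstruction, and then we construct the matrix spaces that it needs.

\subsection{The obstruction}

\begin{definition}
Let $f\in F[x_1,\dots,x_N]$ be a form over a field $F$. Its \emph{anisotropic dimension} $\an(f)$ is the largest dimension of a subspace $U\subseteq K^N$, over any extension field $K$ of $F$, such that for every odd extension $L$ of $K$ the form $f$ has no nontrivial zero in $U_L$.
\end{definition}

The freedom to choose $K$ matters, since $F$ may be algebraically closed. Adding variables that do not occur in $f$ does not decrease $\an(f)$, because we can pad $U$ with zeros.

\begin{proposition}\label{pro:obstruction}
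If $f$ lies in an ideal generated by $r$ forms of one odd degree $k$, then $r\ge\an(f)$.
\end{proposition}
\begin{proof}
Take $K$ and $U$ as in the definition, with $\dim U=\an(f)$, and restrict the $r$ generators to $U$. If $r<\dim U$, then by Lemma~\ref{lem:bezout} they have a nontrivial common zero in $U_L$ for an odd extension $L$ of $K$. This is also a zero of $f$, a contradiction.
\end{proof}

Call a space $U$ of alternating matrices over $K$ \emph{$d$-regular} if, for every odd extension $L$ of $K$, every nonzero matrix in $U_L$ has a nonzero principal $d\times d$ minor.

\begin{lemma}\label{lem:regular}
Let $d$ be even, let $F'$ be an extension field of $F$, and let $K=F'(s_1,\dots,s_n)$. If $U$ is a $d$-regular space of alternating $n\times n$ matrices over $K$, then $\an(\chi_{n,d})\ge\dim U$ over $F$.
\end{lemma}
\begin{proof}
Let $D=\diag(s_1,\dots,s_n)$. The space $DU$ has the same dimension as $U$. Let $L$ be an odd extension of $K$, and let $Y\in U_L$ satisfy $\chi_{n,d}(DY)=0$. By \eqref{eq:pf} and Lemma~\ref{lem:springer} we have $\Pf([Y]_{S,S})=0$ for all $S$ with $|S|=d$. So all principal $d\times d$ minors of $Y$ vanish, and hence $Y=0$.
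\end{proof}

\subsection{Two spaces of alternating matrices}

\begin{proposition}\label{pro:roth}
Let $d$ be even and $2\le d\le n$. Over every field $F$ we have $\an(\chi_{n,d})\ge\binom{n-d+2}{2}$.
\end{proposition}
\begin{proof}
Write $d=2r$ and $K=F(s_1,\dots,s_n)$. Partition the positions above the diagonal into the antidiagonals
\[
\Delta_c\ =\ \{(i,j)\mid 1\le i<j\le n,\ i+j=c\}.
\]
Let $U$ be the space of all alternating matrices $Y=(y_{i,j})$ over $K$ that satisfy
\begin{equation}\label{eq:checks}
\sum_{(i,j)\in\Delta_c}s_i^{\,l}\,y_{i,j}\ =\ 0\qquad\text{for all $c$ and all $0\le l\le r-2$}.
\end{equation}

There are $r-1$ equations for each antidiagonal, so $\dim U\ge\sum_c\max\{0,|\Delta_c|-(r-1)\}$. The differences $j-i$ on $\Delta_c$ form an initial segment of $1,3,5,\dots$ or of $2,4,6,\dots$. Each of these two sequences has exactly $r-1$ terms that are at most $d-2$. Hence the sum counts the pairs $1\le i<j\le n$ with $j-i\ge d-1$, and there are $\binom{n-d+2}{2}$ of those.

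By Lemma~\ref{lem:regular} it remains to show that $U$ is $d$-regular. Let $L$ be any extension of $K$, and let $0\ne Y\in U_L$. Choose the smallest $c$ such that $Y$ has a nonzero entry on $\Delta_c$. The positions in $\Delta_c$ have distinct first coordinates, so \eqref{eq:checks} is a Vandermonde system with $r-1$ rows and distinct nodes. Any $r-1$ or fewer of its columns are linearly independent. Therefore $Y$ has at least $r$ nonzero entries on $\Delta_c$.

Choose $r$ of these positions. They are pairwise disjoint pairs of indices, and their union $S=\{a_1<\dots<a_d\}$ satisfies $a_p+a_{d+1-p}=c$ for all $p$. The entry of $[Y]_{S,S}$ in position $(p,q)$ is nonzero if $p+q=d+1$. It is zero if $p+q<d+1$, because then $a_p+a_q<c$. So $[Y]_{S,S}$ is invertible.
\end{proof}

This first space is $d$-regular over all extensions. The second one is larger when $d$ is close to $n$, and it uses that the extension is odd.

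\begin{proposition}\label{pro:gabidulin}
Let $n$ be a power of two, let $d$ be even, and let $2\le d\le n$. Over every field $F$ we have $\an(\chi_{n,d})\ge n(n-d+2)/4$. If $d<n$, then also $\an(\chi_{n-1,d})\ge n(n-d)/4$.
\end{proposition}
\begin{proof}
Write $n=2\nu$ and $d=2r$. Let $\sigma$ be the automorphism of $F(t_1,\dots,t_\nu)$ that shifts the variables cyclically, and let $F'$ be its fixed field. Put
\[
K=F'(s_1,\dots,s_n),\qquad E=F(t_1,\dots,t_\nu)(s_1,\dots,s_n).
\]
Then $E/K$ is a cyclic Galois extension of degree $\nu$ with generator $\sigma$. Let $L$ be an odd extension of $K$. Since $\nu$ is coprime to $[L:K]$, the algebra $E_L=E\otimes_KL$ is a field. The automorphism $\sigma$ acts on it with fixed field $L$.

We claim that for $c_0,\dots,c_e\in E_L$, not all zero, the $L$-linear map $\phi=\sum_{i=0}^ec_i\sigma^i$ on $E_L$ has a kernel of dimension at most $e$. This is clear for $e=0$. Let $e\ge1$, and suppose that $\phi(\theta)=0$ for some $\theta\neq0$. Then $\phi(\theta x)=\sum_ic_i'\sigma^i(x)$, where the $c_i'=c_i\sigma^i(\theta)$ sum to zero and are not all zero. Hence
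\[
\phi(\theta x)\ =\ \psi\big(\sigma(x)-x\big),\qquad\text{where}\quad\psi=\sum_{j=0}^{e-1}\Big(\sum_{i>j}c_i'\Big)\sigma^j .
\]
The coefficients of $\psi$ are not all zero, and the kernel of $\sigma-1$ has dimension one. The claim follows by induction.

Fix a $K$-basis of $E$. Let $C$ be the space of the $\nu\times\nu$ matrices of all maps $\sum_{i=0}^{\nu-r}c_i\sigma^i$ with $c_i\in E$. By the claim, $\dim_KC=\nu(\nu-r+1)$, and every nonzero $A\in C_L$ has rank at least $r$. Let
\[
U\ =\ \left\{\begin{pmatrix}0&A\\-A^\T&0\end{pmatrix}\ \middle|\ A\in C\right\}.
\]
An invertible $r\times r$ submatrix $[A]_{I,J}$ gives an invertible principal submatrix with index set $I\cup(\nu+J)$. So $U$ is $d$-regular, and Lemma~\ref{lem:regular} gives the first bound.

For the second bound, keep only those $A\in C$ whose last column is zero, and delete the last row and column of the block matrix. This gives a $d$-regular space of $(n-1)\times(n-1)$ matrices of dimension at least $\nu(\nu-r)$. Apply Lemma~\ref{lem:regular} with $F'(s_n)$ in place of $F'$.
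\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:single}]
We may assume that $G$ is defined over a field. Let $m$ be either of the two values in the theorem, and let $k<d$ be odd.

Let $d$ be even. By Lemma~\ref{lem:cut}(a), the form $\chi_{n,d}$ lies in an ideal generated by $w_k(G)$ forms of degree $k$. Hence $w_k(G)\ge\an(\chi_{n,d})$ by Proposition~\ref{pro:obstruction}, and $\an(\chi_{n,d})\ge m$ by Proposition~\ref{pro:roth} or~\ref{pro:gabidulin}. There are $d/2$ odd layers, which gives the size bound.

Let $d$ be odd. Then $k\le d-2$. By \eqref{eq:chi} we have $\partial\chi_{n,d}/\partial x_{n,n}=\chi_{n-1,d-1}$. Lemma~\ref{lem:cut}(b) and Proposition~\ref{pro:obstruction} give
\[
w_k(G)+w_{k+1}(G)\ \ge\ \an(\chi_{n-1,d-1}).
\]
This is at least $m$, by Proposition~\ref{pro:roth} or by the second part of Proposition~\ref{pro:gabidulin}. The $(d-1)/2$ pairs of layers $(1,2),(3,4),\dots,(d-2,d-1)$ are disjoint, which gives the size bound.
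\end{proof}

\subsection{Traces of powers}

The Girard--Newton identities link the $\chi_{n,d}$ with the traces $\tr(X_n^d)$. In characteristic zero, the real case of our argument determines the size of the latter up to a constant factor, for all degrees.

\begin{proposition}\label{pro:trace}
Over fields of characteristic zero, for all $n\ge1$ and $d\ge2$ we have
\[
\lfloor d/2\rfloor\,n^2/2\ \le\ \size\big(\tr(X_n^d)\big)\ \le\ (d-1)\,n^2 .
\]
\end{proposition}
\begin{proof}
For the upper bound, let layer $k$ compute the entries of $X_n^k$.

For the lower bound, the coefficients in an ABP $G$ generate a field that embeds into $\mathbb C$, so we work over $\mathbb C$. Let $k<d$ be odd, and let $e=2\lfloor d/2\rfloor$. Put $r=w_k(G)$ if $d$ is even, and $r=w_k(G)+w_{k+1}(G)$ if $d$ is odd. By Lemma~\ref{lem:cut}, the form $\tr(X_n^e)$ lies in an ideal generated by $r$ forms of degree $k$. For odd $d$ we use here that $\sum_i\partial/\partial x_{i,i}$ maps $\tr(X_n^d)$ to $d\tr(X_n^{d-1})$.

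The Hermitian matrices form a real vector space of dimension $n^2$. On it, the real and imaginary parts of the generators are $2r$ real forms of degree $k$. They have no nontrivial common zero, since $\tr(A^e)>0$ for every Hermitian $A\ne0$. The field $\mathbb R$ has no proper odd extension, so Lemma~\ref{lem:bezout} gives $2r\ge n^2$. Now sum over all odd $k<d$.
\end{proof}

\section{The last layer}\label{sec:last}

\begin{theorem}\label{thm:last}
Let $2\le d\le n$, and let $G$ be an ABP over a nonzero commutative ring that computes $\chi_{n,d}$. Then
\[
w_{d-1}(G)\ \ge\ \binom n2-\max\Big\{\binom{d-1}{2},\Big\lfloor\frac n2\Big\rfloor\Big\}.
\]
\end{theorem}
\begin{proof}
We may assume that $G$ is defined over a field. By Lemma~\ref{lem:cut}(a) with $k=d-1$, the form $\chi_{n,d}$ lies in the ideal generated by the $w_{d-1}(G)$ linear forms $h_u$. So it restricts to the zero polynomial on a linear space of dimension at least $n^2-w_{d-1}(G)$. Now apply the next proposition.
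\end{proof}

\begin{proposition}\label{pro:linear}
Let $F$ be a field and $2\le d\le n$. If $\chi_{n,d}$ restricts to the zero polynomial on a linear space $U\subseteq F^{n\times n}$, then
\[
\dim U\ \le\ \binom{n+1}2+\max\Big\{\binom{d-1}{2},\Big\lfloor\frac n2\Big\rfloor\Big\}.
\]
\end{proposition}
\begin{proof}
We may assume that $F$ is algebraically closed. The subspaces of dimension $\dim U$ on which $\chi_{n,d}$ vanishes form a nonempty closed subset of a Grassmannian. The group $B$ of invertible upper triangular matrices acts on this set by conjugation. Borel's fixed point theorem \cite[Thm.~10.4]{Bor91} states that a connected solvable linear algebraic group acting on a nonempty complete variety has a fixed point. So we may assume that $U$ is stable under $B$.

Conjugation by $\diag(t_1,\dots,t_n)$ multiplies the matrix unit $E_{i,j}$ by $t_i/t_j$. For $i\ne j$ these characters are nontrivial and pairwise distinct. Hence $U$ is spanned by diagonal matrices and by the $E_{i,j}$ with $(i,j)\in H$, where
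\[
H\ =\ \{(i,j)\mid i\ne j,\ E_{i,j}\in U\}.
\]
We view $H$ as a digraph on $\{1,\dots,n\}$, and we call an edge $(i,j)$ \emph{descending} if $i>j$. It suffices to show that there are at most $\max\{\binom{d-1}2,\lfloor n/2\rfloor\}$ descending edges. We use two properties of $H$.
\begin{enumerate}
\item[(i)] \emph{$H$ contains no set of vertex-disjoint cycles of total length $d$.} Indeed, restrict $\chi_{n,d}$ to the span of the $E_{i,j}$ with $(i,j)\in H$. By \eqref{eq:chi}, the result is a sum of distinct monomials with coefficients $\pm1$, one for each such set of cycles. This restriction is zero.
\item[(ii)] \emph{If $(i,j)\in H$, $a\le i$, $b\ge j$, and $a\ne b$, then $(a,b)\in H$.} Indeed, for $g\in B$ the matrix $gE_{i,j}g^{-1}\in U$ has the entry $[g]_{a,i}\,[g^{-1}]_{j,b}$ in position $(a,b)$. Both factors are nonzero functions on the irreducible variety $B$, so their product is nonzero for some $g$.
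\end{enumerate}

Partition $\{1,\dots,n\}$ into intervals, where $l$ and $l+1$ lie in the same interval if and only if $(l+1,l)\in H$. If $(i,j)$ is a descending edge, then (ii) gives $(l+1,l)\in H$ for all $j\le l<i$. So every descending edge lies inside an interval. Let $m_1\ge m_2\ge\dots\ge m_c$ be the sizes of the intervals with at least two elements. If there are no such intervals, or if $m_1=2$, then there are at most $\lfloor n/2\rfloor$ descending edges, and we are done. So let $m_1\ge3$.

Consider an interval with smallest element $a$ and size $m_p$. Since $(a+1,a)\in H$, property (ii) gives $(a,b)\in H$ for all $b>a$. So for each $2\le l\le m_p$ the interval contains the cycle
\[
a\ \to\ a+l-1\ \to\ a+l-2\ \to\ \cdots\ \to\ a
\]
of length $l$. Put $M_p=m_1+\dots+m_p$. We claim that every number from $2$ to $M_p$ is the total length of vertex-disjoint cycles in the first $p$ intervals. This holds for $p=1$. In the step from $p$ to $p+1$, we get $M_p+l$ for $2\le l\le m_{p+1}$ by adding a cycle of length $l$. We get $M_p+1$ as $(M_p-1)+2$, which is allowed since $M_p\ge3$.

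By (i) it follows that $M_c\le d-1$. So the number of descending edges is at most $\sum_p\binom{m_p}2\le\binom{d-1}2$.
\end{proof}

Geometric complexity theory needs lower bounds that survive taking limits. Both of our bounds do.

\begin{proposition}[Approximate computation]\label{pro:border}
Let $F$ be a field and $2\le d\le n$. The bounds on the layers in Theorems~\ref{thm:single} and~\ref{thm:last} also hold for every ABP over $F((\eps))$ that computes $\chi_{n,d}+\eps g$, where $g$ is a form of degree $d$ with coefficients in $F[[\eps]]$.
\end{proposition}
\begin{proof}
Let $f$ be a form over $F$, and let $h$ be a form of the same degree over $F[[\eps]]$. If $K$ and $U$ attain $\an(f)$, then by Lemma~\ref{lem:spec} the field $K((\eps))$ and the space $U_{K((\eps))}$ show that $\an(f+\eps h)\ge\an(f)$. We apply this to $\chi_{n,d}+\eps g$ or to its derivative by $x_{n,n}$, and the proof of Theorem~\ref{thm:single} goes through unchanged.

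For Theorem~\ref{thm:last}, let $\chi_{n,d}+\eps g$ restrict to zero on a subspace $U\subseteq F((\eps))^{n\times n}$. The module $U\cap F[[\eps]]^{n\times n}$ has a torsion-free quotient in $F[[\eps]]^{n\times n}$, so it is a direct summand of rank $\dim U$. A basis of it stays linearly independent modulo $\eps$, and $\chi_{n,d}$ restricts to the zero polynomial on the span of the reduced basis. Now use Proposition~\ref{pro:linear}.
\end{proof}

The determinant lies in the ideal generated by the $n$ variables of one column. Therefore $\an(\chi_{n,n})\le n$ by Proposition~\ref{pro:obstruction}, and $\chi_{n,n}$ vanishes on a linear space of codimension $n$. So neither of our two obstructions can decide the following question.

\begin{openproblem}\label{op:det}
Does the determinant $\chi_{n,n}$ require ABPs of size $\Omega(n^3)$?
\end{openproblem}

\section{Homogenization and determinantal complexity}\label{sec:compare}

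\subsection{The cost of homogenization}

An \emph{affine ABP} is a directed acyclic graph with one source and one sink whose edge labels are polynomials of degree at most one. It has no layers, and it computes the total weight of the paths from the source to the sink. Let $\ac(f)$ be the smallest number of inner vertices in an affine ABP for $f$. The standard homogenization gives $w(f)\le\ac(f)$ \cite[Prop.~7.3]{Ike25}, and hence $\size(f)\le(d-1)\,\ac(f)$ for a form of degree $d$. This is optimal up to a constant factor.

\begin{theorem}\label{thm:hom}
For every even $d\ge2$ there is a form $f$ of degree $d$ in $d\,2^{d/2+1}$ variables, with coefficients $0$ and $1$, such that over every nonzero commutative ring
\[
\size(f)\ \ge\ \tfrac{d}{14}\,\ac(f).
\]
\end{theorem}
\begin{proof}
Write $d=2r$ and $b=2^r$. For $1\le i\le 2r$ let $y_i$ and $z_i$ be column vectors of $b$ variables each, and put $q_i=z_i^\T y_i$. Let
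\[
f\ =\ e_r(q_1,\dots,q_{2r}),
\]
where $e_r$ is the elementary symmetric polynomial of degree $r$. We show that $\ac(f)\le7rb$ and $\size(f)\ge r(r+1)b$, which implies the theorem.

For the upper bound we multiply $r$ values by the same quadratic form while using only $2b$ vertices. This is the Clifford algebra construction behind the Hurwitz--Radon identities, see \cite{Sha00}, and see \cite{Hru24} for such identities in complexity theory. On the exterior algebra of $\mathbb Z^r$, which has rank $b$, let $W_j$ be the exterior product with the $j$-th basis vector, and let $C_j$ be the contraction with the $j$-th dual basis vector. These integer matrices satisfy $C_jW_l+W_lC_j=\delta_{j,l}I_b$. Let $P_i$ be the $r\times 2b$ matrix whose $j$-th row is $\big(z_i^\T C_j\mid (C_jy_i)^\T\big)$. Let $Q_i$ be the $2b\times r$ matrix whose $l$-th column is $W_ly_i$ stacked on $W_l^\T z_i$. Then
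\[
[P_iQ_i]_{j,l}\ =\ z_i^\T(C_jW_l+W_lC_j)\,y_i\ =\ \delta_{j,l}\,q_i .
\]

Take vertices $v_{i,j}$ for $0\le i\le2r$ and $0\le j\le r$, with source $v_{0,0}$ and sink $v_{2r,r}$. For each $i\ge1$, add edges with label $1$ from $v_{i-1,j}$ to $v_{i,j}$ for all $j$, and add $2b$ new vertices. Connect $v_{i-1,0},\dots,v_{i-1,r-1}$ to the new vertices with the labels $P_i$, and connect the new vertices to $v_{i,1},\dots,v_{i,r}$ with the labels $Q_i$. Since
\[
e_j(q_1,\dots,q_i)\ =\ e_j(q_1,\dots,q_{i-1})+q_i\,e_{j-1}(q_1,\dots,q_{i-1}),
\]
the vertex $v_{i,j}$ computes $e_j(q_1,\dots,q_i)$. Delete the vertices that lie on no path from the source to the sink. At most $(2r+1)(r+1)+4rb\le7rb$ vertices remain.

For the lower bound we work over a field $F$. Let $K$ be the rational function field over $F$ in variables $s_{i,j}$, where $1\le i\le2r$ and $1\le j\le b$. Choose distinct $\beta_1,\dots,\beta_{2r}\in K$. Let $U$ be the space parametrized by $c_0,\dots,c_r\in K^b$ via
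\[
y_i=\sum_{l=0}^r\beta_i^{\,l}c_l,\qquad z_{i,j}=s_{i,j}\,y_{i,j}.
\]
Over any extension of $K$, if the $c_l$ are not all zero, then at most $r$ of the vectors $y_i$ vanish. So at least $r$ of them are nonzero. In particular $\dim U=(r+1)b$. On $U$ we have
\[
f\ =\ \sum_{|I|=r}\ \sum_{\pi:I\to\{1,\dots,b\}}\Big(\prod_{i\in I}s_{i,\pi(i)}\Big)\Big(\prod_{i\in I}y_{i,\pi(i)}\Big)^2 .
\]
The coefficients are distinct squarefree monomials in the $s_{i,j}$, and at every nonzero point one of the squares is nonzero. Lemma~\ref{lem:springer} gives $\an(f)\ge(r+1)b$. By Lemma~\ref{lem:cut}(a) and Proposition~\ref{pro:obstruction}, each of the $r$ odd layers of an ABP for $f$ has at least $(r+1)b$ vertices.
\end{proof}

The example also shows that there is no general lower bound of order $d\cdot\an(f)$ for affine ABPs. So the following question needs another idea.

\begin{openproblem}\label{op:affine}
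Is $\ac(\chi_{n,\lfloor n/2\rfloor})\in\Omega(n^3)$?
\end{openproblem}

\subsection{Determinantal complexity over rings}

The determinantal complexity $\dc(f)$ is the least $n$ such that $f$ is the determinant of an $n\times n$ matrix with entries of degree at most one. Over fields, a form of degree $d$ satisfies $w(f)\in O(d^4\dc(f))$, see \cite{CKV24} and \cite[Prop.~7.5]{Ike25}. Ikenmeyer asks whether there is a function $\xi$ with $w(f)\le\xi(d)\,\dc(f)$ over all commutative rings \cite[Open Problem~7.6]{Ike25}. There is none, already for $d=2$. As in \cite{MR04}, the proof uses the rank of a Hessian.

\begin{theorem}\label{thm:ring}
For every field $F$ and every $n\ge3$ there are a finite-dimensional local commutative $F$-algebra $R$ and a quadratic form $f$ over $R$ with $\dc(f)\le n$ and $w(f)\ge(n^2-1)/6$.
\end{theorem}
\begin{proof}
Let $Z$ be an $n\times n$ matrix of indeterminates, let $\mathfrak m\subseteq F[Z]$ be the ideal generated by its entries, and put
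\[
R\ =\ \big(F[Z]/\mathfrak m^{n-1}\big)[\eps]\big/(\eps^3).
\]
Expand $\det(Z+\eps X_n)=\sum_j\eps^jh_j$, where $h_j$ is homogeneous of degree $j$ in $X_n$ and of degree $n-j$ in $Z$. Over $R$ only the term with $j=2$ survives. So $f=\det(Z+\eps X_n)=\eps^2h_2$ is a quadratic form in the entries of $X_n$, and $\dc(f)\le n$.

Let $w=w(f)$. Then $f$ is a sum of $w$ products of two linear forms over $R$. Lift the linear forms to $F[Z][\eps]$ and compare the coefficients of $\eps^2$. Each product contributes three products. Hence there is a quadratic form $g$ in the entries of $X_n$, with coefficients in $\mathfrak m^{n-1}$, such that $h_2+g$ is a sum of $3w$ products of two linear forms over $F[Z]$. The Hessian matrix of $h_2+g$ with respect to $X_n$ therefore has rank at most $6w$ over the field $F(Z)$.

At $Z=I_n$ we have $h_2=\chi_{n,2}=\sum_{i<j}(x_{i,i}x_{j,j}-x_{i,j}x_{j,i})$. Its Hessian is block diagonal. The off-diagonal variables contribute rank $n^2-n$. The diagonal variables contribute the all-ones matrix minus the identity, which has rank at least $n-1$. So the Hessian of $h_2$ over $F[Z]$ has a nonzero minor of order $n^2-1$.

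The entries of that Hessian are homogeneous of degree $n-2$ in $Z$, and adding $g$ only adds terms of higher degree. So this minor is the lowest homogeneous part of the corresponding minor for $h_2+g$, which is therefore nonzero. It follows that $6w\ge n^2-1$.
\end{proof}

The quadratic growth is the worst possible for $d=2$. If $\dc(f)\le n$, then $f$ is a quadratic form in the $n^2$ linear parts of the matrix entries, and so $w(f)\le n^2$.

\section{Appendix}\label{sec:app}

We prove the three classical lemmas from \S\ref{sec:prelim}. No part of this section is new. The proofs make no assumption on the characteristic or on separability.

\begin{proof}[Proof of Lemma~\ref{lem:spec}]
Let $\Omega$ be the odd extension of $K((\tau))$. Since $K((\tau))$ is complete with respect to a discrete valuation, this valuation extends uniquely to $\Omega$, and $[\Omega:K((\tau))]$ is the product of the ramification index and the residue degree \cite[Ch.~II, \S2]{Ser79}. So the residue field of $\Omega$ is an odd extension of $K$. Divide the given zero by a coordinate of smallest valuation. Then all coordinates lie in the valuation ring, and one of them is $1$. The image of this vector over the residue field is the required zero.
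\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:bezout}]
The case $m=1$ is trivial. After adding zero forms, we may assume that the forms are $g_1,\dots,g_{m-1}$. Over $\Omega=K((\tau))$ put $\tilde g_i=g_i+\tau y_i^k$.

We first show that the $\tilde g_i$ have no nontrivial common zero with $y_m=0$ over the algebraic closure of $\Omega$. Set $y_m=0$, and consider the linear map $(h_1,\dots,h_{m-1})\mapsto\sum_ih_i\tilde g_i$ into the forms of degree $mk$ in $y_1,\dots,y_{m-1}$. Its matrix is $A+\tau B$ with $A$ and $B$ defined over $K$. The matrix $B$ has full row rank, because each monomial of degree $mk$ is divisible by some $y_i^k$. A nonzero maximal minor of $B$ is the leading coefficient in $\tau$ of the corresponding minor of $A+\tau B$. So the map is surjective. Its image contains every $y_i^{mk}$, which proves the assertion.

Thus the projective zero set of the $\tilde g_i$ misses a hyperplane, and hence it is finite. By B\'ezout's theorem, the algebra $\Omega[y_1,\dots,y_m]/(\tilde g_1,\dots,\tilde g_{m-1},y_m-1)$ has dimension $k^{m-1}$ over $\Omega$. This number is odd. The composition factors of the algebra are its residue fields, so one of these has odd degree over $\Omega$. The $\tilde g_i$ have a nontrivial common zero in that field, and Lemma~\ref{lem:spec} finishes the proof.
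\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:springer}]
Let $K=F(s_1,\dots,s_n)$ and $q(a)=\sum_Ss_Sa_S^2$. First let $L=K$, and let $a\ne0$. After clearing denominators, all $a_S$ lie in $F[s_1,\dots,s_n]$. Fix a monomial order. If $a_S\ne0$, then the leading monomial of $s_Sa_S^2$ has odd exponents exactly at the indices in $S$. So these leading monomials are distinct, the largest one does not cancel, and $q(a)\ne0$.

The passage to odd extensions is Springer's argument \cite{Spr52}. It shows, over any field $K$, that a quadratic form $q$ without nontrivial zeros over $K$ has none over an odd extension. An odd extension is a tower of simple odd extensions, so it suffices to treat $L=K[t]/(p)$ with $p$ irreducible of odd degree.

Take a counterexample with $\deg p$ minimal. Represent the zero by a nonzero vector $a(t)$ of polynomials of maximum degree $e<\deg p$. The greatest common divisor of the entries is invertible modulo $p$, so we may assume that it is $1$. We have $q(a(t))=p(t)h(t)$ for a polynomial $h$. The coefficient of $t^{2e}$ on the left is the value of $q$ at a nonzero vector over $K$, so the left-hand side has degree exactly $2e$. Hence $h$ has odd degree $2e-\deg p<\deg p$. It has an irreducible factor $p'$ of odd degree, and $a(t)$ is a nontrivial zero of $q$ over $K[t]/(p')$. This contradicts the minimality of $\deg p$.
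\end{proof}

\end{document}
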